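# The Extrapolation of Linear Sequences from Noisy Digits

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study sequence extrapolation when errors strike the *digits* of the examples, so that possibly no example is correct. The streams are integer sequences defined by linear recurrences with constant or polynomial coefficients. They include all of Laird and Saul's elementary streams over the naturals under addition. Each term is written in a fixed base, and every digit is reported according to the same unknown confusion matrix. Different examples are independent, errors within an example may be correlated, and no digits are inserted or deleted.

Suppose each digit is reported correctly with probability at least $(1+\gamma)/2$; a weaker condition suffices. We prove that a stream of description size $s$ can be extrapolated exactly, with probability $1-\delta$, from a number of examples polynomial in $s$, $1/\gamma$ and $\log(1/\delta)$. The algorithm is randomized and runs in polynomial time, with an exponent independent of the order of the recurrence.

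## 1 Introduction

Here are six consecutive terms of a familiar sequence, as copied by a careless clerk:

$$832540,\quad 1946269,\quad 2178301,\quad 3564578,\quad 5702187,\quad 9237465.$$

Every term is wrong. A patient reader will still notice that the columns nearly add up, recognize the Fibonacci rule, repair one digit in each term, and predict 14930352. Can this be done efficiently when the rule is an unknown recurrence of high order and the clerk spoils 49 percent of the digits?

The question comes from Laird and Saul [9]. They treat examples as symbolic objects, illustrate noise by a wrong character inside an example, and count evidence in units of size instead of whole examples. They leave both noise and the complexity of extrapolation over additive structures to later work. Three observations show why errors in individual symbols are troublesome.

1. Correct examples disappear. If digits fail independently and the terms grow exponentially, the $n$'th example is correct with probability $2^{-\Omega(n)}$.
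2. The last digits pose a hard decoding problem. The last bits of a constant-coefficient recurrence are the output of a linear feedback shift register. No polynomial-time method is known for recovering a general shift register from noisy output.
3. The first digits give little precision. Averaging over $N$ examples gains $O(\log N)$ digits, but the terms can have $N$ digits or more.

We show that exact extrapolation is nevertheless possible in polynomial time, for linear recurrences with constant or polynomial coefficients (Theorem 17). We assume that the examples are independent and that one confusion matrix, which need not be known, governs all digits. Definition 3 gives the condition on that matrix.

The algorithm works downward from the leading digits. If a term is known to within $\alpha$, its low-order digits give an almost unbiased reading of it, with noise proportional to $\alpha$. A filter fitted to the neighboring terms averages this noise away and gains a further bit.

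Simple repetition fails, because each pass loses a window of indices at both ends and there are more bits than indices. We therefore maintain an error bound of the form $\sigma\beta^{(n-c)^2}$. On each window this is nearly a geometric progression, and dividing by a geometric progression preserves the order of a recurrence. After $h$ halvings of $\sigma$, only $O(\sqrt h)$ windows around $c$ are in use.

When the coefficients vary with $n$, filters are only approximate, and the algorithm must first subtract a local solution of a guessed recurrence. It then either reaches exact values or obtains a linear constraint that rules out the guess. Lattice reduction supplies the guesses, and a dimension argument bounds their number.

## 2 Related Work

Elementary streams were introduced in [9] and studied further by Laird, Saul and Dunning [10]. From exact data, the Berlekamp–Massey algorithm [12] finds constant-coefficient recurrences, and linear algebra finds recurrences with polynomial coefficients [18]. Kauers and Koutschan [8] use lattice reduction to guess recurrences with small integer coefficients from few exact terms. We also use it to find small operators.

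Comer, Kaltofen and Pernet [3] correct wrong terms in a recurrent sequence by finding an error-free run. Kaltofen and Pernet [6] use an error-free arithmetic progression instead. Kane, Karmalkar and Price [7] tolerate randomly placed outliers at any rate below one half for polynomials, and Chen and De [2] do so for Fourier-sparse functions. In these two results the accuracy is proportional to the error in the remaining examples. All four methods need many accurate terms, which digit noise does not leave.

The closest technique is the adaptive filtering of Juditsky and Nemirovski [5], which estimates a solution of an unknown constant-coefficient recurrence in Gaussian noise. Ostrovskii [17] obtains nearly optimal rates for that problem. The filter-fitting argument in Lemma 11 is adapted from [5], and the filter in Lemma 7 is Ostrovskii's. These estimators reduce noise by a polynomial factor, whereas exact extrapolation needs an exponential one.

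Noisy shift registers are the subject of correlation attacks [13]. Henecka, May and Meurer [4] correct bit errors in RSA keys, using known equations and working upward from the last bit. We borrow two further standard devices: inverting a confusion matrix to remove bias (see [14]), and using a prediction to unwrap a reading known only modulo some number (see [15]).

We know of no earlier polynomial-time algorithm for recurrences of unbounded order under a constant rate of digit errors, even with constant coefficients.

## 3 Streams, Channels and Filters

### 3.1 Streams

**Definition 1** A stream of integers $x=\langle x_0,x_1,\ldots\rangle$ is *linear of size $s$* if $x_n$ is the first coordinate of $X_n$, where

$$q(n)X_{n+1}=A(n)X_n,\qquad X_0\in\mathbb Z^s .$$

Here $A\in\mathbb Z[n]^{s\times s}$, and $q\in\mathbb Z[n]$ has no root in $\mathbb N$. All degrees are at most $s$. All coefficients, and all entries of $X_0$, have absolute value at most $2^s$.

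Examples:

1. An integer sequence satisfying a linear recurrence over $\mathbb Z[n]$ is linear, by the companion matrix, if the leading coefficient has no root in $\mathbb N$. Its size is polynomial in the order, the degree, and the bit lengths of the coefficients and initial values. This covers polynomials, factorials, and the Fibonacci, Catalan and Apéry numbers.

2. Take an elementary description [9] over the naturals with $t$ equations and constants below $2^t$. Suppose each product has a factor that is a constant or the counter $\langle0,1,2,\ldots\rangle$. Every stream in it is then an affine function, with polynomial coefficients, of the initial-value streams. The stream described is linear of size $O(t^2)$.

3. Read the strings $u_0v_1^nu_1\cdots v_t^nu_t$, over an alphabet of $b$ letters, as base-$b$ numerals. Their values are a combination of $t+1$ geometric progressions, and form a linear stream of polynomial size. The opening example $aab^n$ of [9] is of this kind.

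An *operator* $M=\sum_j p_j(n)S^j$ acts by $(Mx)_n=\sum_jp_j(n)x_{n+j}$. Its *order* is its degree in $S$, and its *degree* is its degree in $n$. We write $\|M\|$ for the Euclidean norm of its coefficient vector. We call $M$ *full* if it has integer coefficients, order $s$, degree at most $s^3$, and $p_0p_s\ne0$.

The following facts about exact data are of a standard kind.

**Lemma 2** There is a polynomial $\ell_0=\ell_0(s)>2s$ such that every linear stream $x$ of size $s$ has these properties.

(a) For $n\le N$ we have $|x_n|\le2^H$, where $H=s+N\lceil\log_2(s(s+1)(2N)^s)\rceil$.

(b) Some full operator $L$ with $\|L\|\le2^{\ell_0}$ satisfies $(Lx)_n=0$ for all $n\ge s$.

(c) From $\ell_0$ consecutive terms and their position, any later $x_n$ can be computed in time polynomial in $s$ and $n$.

PROOF: Part (a) follows from $|q(n)|\ge1$ and a bound on the row sums of $A(n)$.

Write $x_{n+t}=c_t(n)X_n$, where $c_t$ is the row vector of rational functions obtained by iterating the system. Put $\pi_t=q(n)\cdots q(n+t-1)$. For $i\le t$, the vector $\pi_tc_i$ has entries in $\mathbb Z[n]$ of degree at most $st$.

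For (b), Cramer's rule gives a dependence among $\pi_sc_0,\ldots,\pi_sc_s$ of degree at most $s^3$ and polynomial bit length. This is a nonzero operator annihilating $x$. Shift its index so that the coefficient of $S^0$ is nonzero; it remains valid for $n\ge s$. If its order $k$ is less than $s$, multiply it on the left by $1+S^{s-k}$.

For (c), let $M$ have rational coefficients, order at most $k$ and degree at most $h$. Then $(Mx)_{n+t}=m_t(n)X_n$, where

$$m_0=\sum_j p_jc_j,\qquad m_{t+1}(n)=m_t(n+1)A(n)/q(n).$$

Let $j\le s$ be least such that $m_j$ is in the span of $m_0,\ldots,m_{j-1}$ over $\mathbb Q(n)$. By the recursion, every $m_t$ is in that span. A nonzero $j\times j$ minor of these $j$ rows has at most $Z(k,h)=s(h+s(s+k))$ zeros in $\mathbb N$. At every other $n\in\mathbb N$, Cramer's rule expresses each $m_t(n)$ through $m_0(n),\ldots,m_{j-1}(n)$. This has two consequences.

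First, if $Mx$ vanishes at $Z(k,h)+s$ consecutive indices, it vanishes from then on.

Second, take $M=1$, and put $k_0=s^3+s$ and $h_0=s^2k_0$. For each $n\ge k_0$, some $t\in[s,k_0]$ is such that $n-t$ is not a zero of the minor. Clearing denominators in the expression for $c_t$ gives an annihilator of $x$ of order $t$ and degree at most $h_0$. Its leading coefficient is nonzero at $n-t$.

Take $\ell_0\ge Z(k_0,h_0)+s+k_0$. For each $t\le k_0$, compute a basis of the operators of order at most $t$ and degree at most $h_0$ that annihilate the given block. By the first consequence, they all remain valid. By the second, for each later $n$ one of them determines $x_n$ from its predecessors. ∎

### 3.2 Channels

Fix a base $b\ge2$ and a finite alphabet $\Sigma$ containing the digits $0,\ldots,b-1$. Constants and polynomial bounds may depend on $b$ and $\Sigma$.

For $j\in\mathbb Z$, let $d_j(x)=\lfloor x/b^j\rfloor\bmod b$. A *numeral* for $x$ displays $d_{\lambda-1}(x),\ldots,d_0(x)$, for some $\lambda\ge1$. In the unsigned format all higher digits must be zero. In the signed format they must all equal $d_{\lambda-1}(x)$. The format is known, and the length of each numeral is fixed in advance. Padding is allowed.

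**Definition 3** A *noisy presentation* of $x$ is a sequence of independent random strings over $\Sigma$, called *examples*. The $n$'th example has the same length as the numeral for $x_n$. Wherever the true digit is $d$, the example shows the symbol $a$ with probability $\Theta(d,a)$. Positions within one example need not be independent. The presentation is *$\gamma$-legible*, for $0<\gamma\le1$, if

- $\Theta(d,d)\ge\Theta(d,d')+\gamma$ for all digits $d'\ne d$; and
- $\Theta G^*=I$ for some matrix $G^*$ with entries in $[-1/\gamma,1/\gamma]$.

Examples:

1. It suffices that $\Theta(d,d)\ge(1+\gamma)/2$ for all $d$. The square part of $\Theta$ is then diagonally dominant with margin $\gamma$, so the entries of its inverse are at most $1/\gamma$ in absolute value.
2. Keep each digit with probability $\gamma$, and otherwise replace it by a uniformly random digit. In decimal, this allows any error rate below 90 percent.
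3. Keep each digit with probability $\gamma$, and otherwise replace it by a blot.

By decreasing $\gamma$ we may assume that $1/\gamma$ is an integer.

### 3.3 Filters

Let $K$ and $W$ be positive integers, to be chosen in Section 4. Put $Q=6W$, and let $I_j$ be the set of integers $t$ with $|t|<jW$.

**Definition 4** A *wave* is a function $\chi:\mathbb Z\to\{-1,1\}$ that equals 1 exactly when $at\bmod Q$ lies in $J$. Here $a\in\mathbb Z_Q$, and $J$ is an arc of $\mathbb Z_Q$, possibly empty or complete. Let $\mathcal C$ be the convex hull of the waves, and put

$$\|u\|_*=\max_\chi\Big|\sum_{t\in I_1}\chi(t)u_t\Big|.$$

A *filter* is a sequence that equals $(K/W)g$ on $I_1$, for some $g\in\mathcal C$, and is zero elsewhere.

There are at most $Q^3$ waves. The set $\mathcal C$ is invariant under negation, translation and reflection. Writing $*$ for convolution, every filter $\varphi$ satisfies

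$$\|\varphi\|_1\le2K,\qquad\|\varphi\|_2\le K\sqrt{2/W},\qquad|(\varphi*u)_0|\le\frac KW\|u\|_*.\tag{1}$$

**Lemma 5** If real sequences $f$ and $g$ are supported in $I_1$ and $I_3$ respectively, then $f*g$ agrees on $I_2$ with a member of $\|f\|_2\|g\|_2\,\mathcal C$.

PROOF: On $I_2$ the convolution agrees with cyclic convolution modulo $Q$. By Fourier inversion it is a sum of cosines $\cos(2\pi at/Q+\vartheta)$ with total amplitude $Q^{-1}\sum_a|\hat f(a)\hat g(a)|\le\|f\|_2\|g\|_2$. Comparing such a cosine with a threshold gives a wave. The cosine is the mean of that wave when the threshold is uniform in $[-1,1]$, so it lies in $\mathcal C$. ∎

**Definition 6** A sequence $r$ is *$\epsilon$-reproducible* on an interval $I$ if some filter $\psi$ satisfies $|r_t-(\psi*r)_t|\le\epsilon$ whenever $t+I_1\subseteq I$.

**Lemma 7** Let $U\subseteq\mathbb R^W$ be a subspace of dimension at most $K$. If every window of $W$ consecutive terms of $r$ in $I$ is within Euclidean distance $\epsilon$ of $U$, then $r$ is $\epsilon$-reproducible on $I$.

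PROOF: Let $\Pi$ be the orthogonal projector onto $U$, with coordinates numbered from 0, and put $\psi_j=W^{-1}\sum_a\Pi_{a,a-j}$. Then $W\psi$ is the sum of the autocorrelations of the vectors in an orthonormal basis of $U$. By Lemma 5, $\psi$ is a filter.

The number $(\psi*r)_t$ is the average, over $0\le a<W$, of the $a$'th coordinate of the projection of the window starting at $t-a$. Each of these coordinates is within $\epsilon$ of $r_t$. ∎

## 4 The Extrapolation Algorithm

The inputs are $s$, $\gamma$, a failure probability $\delta\le1/2$, and $2N$ examples. The routines of this section use the first $N$ examples to propose an exact block of $\ell_0$ terms. Section 6 uses the others to choose among proposals.

### 4.1 Parameters

Let $D=(s+1)(s^3+1)$. We identify the integer operators of order at most $s$ and degree at most $s^3$ with $\mathbb Z^D$. Define, in this order,

$$B_0=DN^{s^3}2^{\ell_0},\quad B_1=4^DB_0,\quad B=DN^{s^3}B_1,\quad C_1=DB_1^{D+1},\quad C_2=B^{11s}.$$

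On $[0,N]$, the sum $\sum_j|p_j(n)|$ is at most $B_0$ for $L$, and at most $B$ for any of these operators with norm at most $B_1$.

Let $P$ be the least integer with $4^{P-1}\ge2(C_1C_2+1)$. With $c_0$ a sufficiently large constant, put

$$K=2s(2P+\lceil\log_2N\rceil),\quad\kappa=2K+1,\quad R=8\kappa^2,\quad\epsilon=\frac{\gamma}{224\kappa^3},$$

$$W=\ell_0+\lceil c_0\kappa^8\gamma^{-2}\log(N/\delta)\rceil,\quad\ell=4WP,\quad\beta=1+\frac1{2\ell^2},\quad\Lambda=\ell\lceil\sqrt{2H+6}\,\rceil .$$

Call a quantity *moderate* if it is bounded by a fixed polynomial in $s$, $1/\gamma$ and $\log(N/\delta)$. Then $\log B$, $P$, $K$, $W$, $\ell$, $H/N$ and $\Lambda/\sqrt N$ are moderate. The analysis needs finitely many moderate quantities to be at most $\sqrt N$. This holds once $N$ exceeds a suitable polynomial in $s$, $1/\gamma$ and $\log(1/\delta)$, as we assume from now on.

A *scale* is a sequence $\alpha_n=2^i\beta^{j+j'n}$ with integers $|i|,|j|,|j'|\le N^2$.

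### 4.2 Reading an Example

The routines take as a parameter a guess $G$ for $G^*$, whose entries are multiples of $1/N$ in $[-1/\gamma,1/\gamma]$. The guess is *accurate* if every entry is within $1/N$ of the corresponding entry of $G^*$. There are polynomially many guesses, and one of them is accurate.

Fix $n$. If the $n$'th example shows $a$ at position $j$, put $F_{j,d}=G(a,d)$. At undisplayed positions known to hold zero, including all $j<0$, let $F_{j,d}$ be 1 for $d=0$ and 0 otherwise. In the signed format, the high undisplayed positions use the values from the top displayed position.

Given a radius $\alpha>0$, choose the integer $J$ with $4\alpha<b^J\le4b\alpha$. For $m\in\mathbb Z$, put

$$T_m=\sum_{0\le j<J}b^j\sum_d d\,F_{j,d}\;+\;b^J\big(m+F_{J,\,(m+1)\bmod b}\big).$$

This estimates $x_n$ on the assumption that $\lfloor x_n/b^J\rfloor$ is $m$ or $m+1$. The digit at position $J$ decides between these cases, however far a carry may propagate.

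Let $\omega$ equal 1 on $[-\frac14,\frac14]$, vanish outside $(-\frac34,\frac34)$, and be linear in between. Its integer translates sum to 1. The *reading* of the example near an estimate $\zeta$ is

$$Y_{n,\alpha}(\zeta)=\sum_m\omega(\zeta/b^J-m-1)\,T_m .$$

### 4.3 The Routines

*SHARPEN*$(n_1,\alpha,v,\hat r)$ takes a scale $\alpha$ and rational sequences $v,\hat r$ on $n_1+I_4$. It regards $\hat r$ as an estimate of $r=(x-v)/\alpha$ and improves it at $n_1$. In its steps, the index $t$ stands for $n=n_1+t$.

1. Find a filter $\varphi$ minimizing $\max_{t\in I_3}|(\hat r-\varphi*\hat r)_t|$.
2. For $t\in I_2$, put $y_t=\big[Y_{n,R\alpha_n}\big(v_n+\alpha_n(\varphi*\hat r)_t\big)-v_n\big]/\alpha_n$.
3. Find a filter $\varphi'$ minimizing $\|y-\varphi'*y\|_*$. Return $(\varphi'*y)_0$, rounded to a nearest multiple of $1/4$.

Both minimizations are linear programs.

*STAGE*$(M,c)$ takes a full operator $M$ and a center $c\in[N/3,2N/3]$. Write $w_n=\beta^{(n-c)^2}$ and $\bar w_n=\max_{0\le j\le s}w_{n+j}$.

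1. Set $z_n\leftarrow0$ for $0\le n<N$.
2. For $\sigma=2^H,2^{H-1},\ldots,1/4$, perform the following round.
   - (a) If $|(Mz)_n|>C_1\sigma\bar w_n$ for some $n$ with $|n-c|\le\Lambda+\ell$, stop and return the linear functional $a(M')=(M'z)_n/(\sigma\bar w_n)$. We call it a *cut*.
   - (b) For each $n_0$ with $|n_0-c|\le\Lambda$, put $\rho=\beta^{2(n_0-c)}$ and $\alpha_n=4^{P-1}\sigma w_{n_0}\rho^{n-n_0}$, and do the following.
     - By linear programming, find $v$ on $[n_0-\ell,n_0+\ell]$ such that $|z_n-v_n|\le2C_1C_2\sigma w_{n_0}\rho^{n-n_0}$ throughout, and $(Mv)_n=0$ for $n_0-\ell\le n\le n_0+\ell-s$.
     - Set $\hat r^{(0)}=0$. For $i=0,\ldots,P-1$ and $|n-n_0|\le\ell-4W(i+1)$, set $\hat r^{(i+1)}_n=4^{-i}\,\mathit{SHARPEN}(n,4^{-i}\alpha,v,4^i\hat r^{(i)})$.
     - Let $z'_{n_0}$ be $v_{n_0}+\alpha_{n_0}\hat r^{(P)}_{n_0}$, rounded to a nearest multiple of $\sigma w_{n_0}/2$.
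   - (c) Set $z_n\leftarrow z'_n$ for $|n-c|\le\Lambda$.
3. Return the *block* of integers nearest to $z_c,\ldots,z_{c+\ell_0-1}$, together with $c$.

*SEARCH* repeats the following for $i=1,\ldots,D$.

1. Give $\mathbb Z^D$ the norm $\|M\|_i^2=\|M\|^2+\sum_{h<i}a_h(M)^2$, and compute an LLL-reduced basis [11].
2. Among the basis vectors and their pairwise sums, choose a full operator $M_i$ with $\|M_i\|_i\le B_1$.
3. Choose an integer $c$ uniformly from $[N/3,2N/3]$ and call *STAGE*$(M_i,c)$. If it returns a block, return that block. Otherwise let $a_i$ be its cut.

*SEARCH* reports failure if a required object does not exist, if the loop ends, or if it exceeds the polynomial time bound of Lemma 16.

## 5 Analysis

Throughout this section, $x$ is linear of size $s$, the presentation is $\gamma$-legible, and $G$ is accurate.

### 5.1 Readings

**Lemma 8** The function $Y_{n,\alpha}$ is $(6/\gamma)$-Lipschitz. For each fixed $\zeta$ with $|\zeta-x_n|\le\alpha$,

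$$|Y_{n,\alpha}(\zeta)-x_n|\le8b^2\alpha/\gamma,\qquad|\mathbb E\,Y_{n,\alpha}(\zeta)-x_n|\le4b^2\alpha/N.$$

PROOF: The reading passes linearly from $T_m$ to $T_{m+1}$ over an interval of length $b^J/2$. Since $|T_{m+1}-T_m|\le3b^J/\gamma$, the Lipschitz bound follows.

If $T_m$ has positive weight at $\zeta$, then $|x_n-(m+1)b^J|<b^J$. Hence $\lfloor x_n/b^J\rfloor$ is $m$ or $m+1$, and replacing each $F_{j,d}$ by the indicator of $d_j(x_n)=d$ turns $T_m$ into $x_n$.

Each $F_{j,d}$ differs from that indicator by at most $2/\gamma$. Its mean differs from it by at most $1/N$, because $\Theta G^*=I$. The coefficients of the $F_{j,d}$ in $T_m$ sum to at most $(b/2+1)b^J\le4b^2\alpha$. Both bounds follow. ∎

The algorithm reads each example many times, at points that depend on the noise. We therefore need a bound that holds uniformly over those points. Put $V=8b^2R/\gamma$ and $\theta=1/(16\kappa^2)$. For a scale $\alpha$, define

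$$\xi_n(u)=\big[Y_{n,R\alpha_n}(x_n-\alpha_nu)-x_n\big]/\alpha_n .$$

These random functions are independent and $(6/\gamma)$-Lipschitz. For $|u|\le R$ they satisfy $|\xi_n(u)|\le V$ and $|\mathbb E\,\xi_n(u)|\le V/N$.

**Definition 9** The examples are *typical* if the sequence $t\mapsto\xi_{n_1+t}(g(t))$ has $*$-norm at most $\theta W$ for every scale, every $n_1$ with $n_1+I_1\subseteq[0,N)$, and every $g\in R\,\mathcal C$.

**Lemma 10** The examples are typical with probability at least $1-\delta/4$.

PROOF: Fix a scale, an index $n_1$ and a wave $\chi$. Put $f_t(g)=\chi(t)\xi_{n_1+t}(g(t))$ and

$$Z=\sup_{g\in R\mathcal C}\ \sum_{t\in I_1}\big(f_t(g)-\mathbb Ef_t(g)\big).$$

Let $\varepsilon_t$ be independent uniform signs. We apply, in turn, symmetrization, the contraction principle for Lipschitz functions, and the maximal inequality for finitely many sign vectors (see [1]):

$$\mathbb EZ\le2\,\mathbb E\sup_g\sum_t\varepsilon_tf_t(g)\le\frac{12}\gamma\,\mathbb E\sup_g\sum_t\varepsilon_tg(t)\le\frac{12R}\gamma\sqrt{4W\ln Q^3}.$$

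Since $V/\theta=O(\kappa^4/\gamma)$ and $Q\le6N$, this is at most $\theta W/4$ when $c_0$ is large.

Changing one example changes $Z$ by at most $2V$. The bounded differences inequality gives

$$\Pr[Z>\theta W/2]\le\exp\big(-\theta^2W/(64V^2)\big).$$

The subtracted means total at most $2WV/N\le\theta W/2$. There are $N^{O(1)}$ choices of scale, index and wave, and the negative of a wave is a wave. A union bound completes the proof. ∎

### 5.2 Sharpening

The first step of *SHARPEN* may enlarge the error. Its purpose is to put the error approximately in $R\,\mathcal C$, where Definition 9 applies.

**Lemma 11** Suppose the examples are typical, $\alpha$ is a scale, and $n_1+I_4\subseteq[0,N)$. Suppose that on this interval $r=(x-v)/\alpha$ is $\epsilon$-reproducible and $|\hat r-r|\le1$. Then *SHARPEN* returns a number within $1/4$ of $r_{n_1}$.

PROOF: Measure indices from $n_1$, and let $\psi$ be the reproducing filter. By (1), for any filter $\varphi$, the sequence $u-\varphi*u$ is a combination of translates of $u$ with total absolute weight at most $\kappa$.

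In step 1, the filter $\psi$ achieves a value at most $\kappa+\epsilon$, and so does the minimizer $\varphi$. Thus $u=r-\varphi*r$ satisfies $|u|\le2\kappa+\epsilon\le3\kappa$ on $I_3$. Convolutions commute, so $|u-\psi*u|\le\kappa\epsilon$ on $I_2$. On $I_2$ we have

$$r-\varphi*\hat r=\big[\psi*u+\varphi*(r-\hat r)\big]+(u-\psi*u).$$

By Lemma 5 and (1), the bracket agrees on $I_2$ with some $g\in R\,\mathcal C$, since $\sqrt{12}\,K(3\kappa+1)\le R$.

Step 2 gives $y=r+\eta$, where $\eta_t=\xi_{n_1+t}((r-\varphi*\hat r)_t)$. This is within $6\kappa\epsilon/\gamma$ of $\xi_{n_1+t}(g(t))$. By typicality, every translate of $\eta$ by an element of $I_1$ has $*$-norm at most $\mu W$, where $\mu=\theta+12\kappa\epsilon/\gamma$.

In step 3, the filter $\psi$ therefore achieves a value at most $(\kappa\mu+2\epsilon)W$, and so does $\varphi'$. Hence $u'=r-\varphi'*r$ satisfies $\|u'\|_*\le(2\kappa\mu+2\epsilon)W$. Finally,

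$$r_0-(\varphi'*y)_0=(\psi*u')_0+(u'-\psi*u')_0-(\varphi'*\eta)_0 .$$

By (1), the absolute value is at most

$$K(2\kappa\mu+2\epsilon)+\kappa\epsilon+K\mu\le\kappa^2\mu+2\kappa\epsilon\le\frac1{16}+\frac{14\kappa^3\epsilon}\gamma=\frac18.$$

Rounding adds at most $1/8$. ∎

### 5.3 Slowly Varying Operators

The next two lemmas show that, away from a few exceptional points, an operator behaves locally as if its coefficients were constant. The exceptional points must not depend on the ratio $\rho$, because $\rho$ varies with the position.

We use one elementary estimate. Let $p\ne0$ have degree at most $E$, with all its complex roots at distance at least $T$ from $n_0$. Factoring $p$ gives

$$|p(\nu)/p(n_0)-1|\le2E|\nu-n_0|/T\qquad\text{whenever }E|\nu-n_0|\le T.\tag{2}$$

**Lemma 12** Let $L'\ne0$ be a real operator of order at most $2s$ and degree at most $(2s+2)s^3$. There are a set $\mathcal E\subset\mathbb C$ of moderate cardinality and a moderate $T$ with the following property. Let $n_0$ be at distance at least $T$ from $\mathcal E$, let $\rho>0$, and let $|r_t|\le1$ for $|t|\le\ell$. Suppose $L'$ annihilates $n\mapsto\rho^{n-n_0}r_{n-n_0}$ for $n_0-\ell\le n\le n_0+\ell-2s$. Then $r$ is $4^{-P}\epsilon$-reproducible on $[-\ell,\ell]$.

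PROOF: Write $L'=\sum p_jS^j$. Let $\mathbf A(\nu)$ be the $(W-2s)\times W$ matrix whose row $i$ has $p_j(\nu+i)\rho^{i+j}$ in column $i+j$, with rows and columns numbered from 0. The window of $r$ starting at $t$ is in the kernel of $\mathbf A(n_0+t)$.

The maximal minor on a column set $J$ is $\rho^{e(J)}\Delta_J(\nu)$, where $e(J)<W^2$ is the sum of the elements of $J$. The polynomial $\Delta_J$ does not depend on $\rho$ and has degree at most $E=(2s+2)s^3W$. Some $\Delta_J$ is nonzero, since the highest nonzero $p_j$ supplies the diagonal of a triangular submatrix.

For each $e$, choose among the $\Delta_J$ with $e(J)=e$ a basis of their span having maximum volume. It has at most $E+1$ members. By Cramer's rule, each $\Delta_J$ in the group is a combination of them with coefficients of absolute value at most 1. Let $\mathcal E$ consist of the roots of all chosen polynomials, so that $|\mathcal E|\le W^2E(E+1)$. Put $T=8E(E+1)\ell$.

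Let $\mu>0$ be the largest absolute value of a maximal minor of $\mathbf A(n_0)$, attained at $J$. On the complex disc $|\nu-n_0|\le2\ell$, estimate (2) bounds the relative change of each chosen polynomial by $1/(2(E+1))$. Every maximal minor therefore changes by at most $\mu/2$. The minor at $J$ stays at least $\mu/2$ in absolute value, and the others stay at most $3\mu/2$.

By Cramer's rule, every vector $f$ in the kernel of $\mathbf A(\nu)$ equals $\sum_{a\notin J}f_a\mathbf h_a(\nu)$. The $2s$ vectors $\mathbf h_a$ are holomorphic on the disc and have entries bounded by 3.

Put $P'=2P+\lceil\log_2N\rceil$, and let $U$ be spanned by the first $P'$ Taylor coefficients at $n_0$ of each $\mathbf h_a$. These are real, and $\dim U\le2sP'=K$. For $|t|\le\ell$, Cauchy's estimate bounds each entry of the Taylor remainder of $\mathbf h_a(n_0+t)$ by $6\cdot2^{-P'}$. Every window is thus within

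$$12s\sqrt W\,2^{-P'}\le4^{-P}\cdot12s\sqrt W/N\le4^{-P}\epsilon$$

of $U$. Apply Lemma 7. ∎

**Lemma 13** Let $M=\sum p_jS^j$ be full, with $\|M\|\le B_1$. There are a set $\mathcal E\subset\mathbb C$ of moderate cardinality and a moderate $T$ with the following property. Let the integer $n_0\in[\ell,N-\ell]$ be at distance at least $T$ from $\mathcal E$. Let $\rho>0$, and let $u$ be real with $|u_t|\le\rho^t\max(1,\rho^s)$ for $|t|\le\ell$. Then some real sequence $f$ satisfies

$$\sum_jp_j(n_0+t)f_{t+j}=u_t,\qquad|f_t|\le C_2\rho^t\qquad(|t|\le\ell).$$

PROOF: Put $m=2\ell+1$, $\Gamma=100mB$, $T=100s^3m\ell$, and $M(n,\lambda)=\sum_jp_j(n)\lambda^j$. Call a radius $\varrho>0$ *suitable* if every $\lambda$ with $\lambda^m=\varrho^m$ satisfies, for all integers $|t|\le\ell$,

$$|M(n_0,\lambda)|\ge B^{-9s}\max(1,\varrho^s),\qquad\Big|\frac{M(n_0+t,\lambda)}{M(n_0,\lambda)}-1\Big|\le\frac1{2m}.$$

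We construct $\mathcal E$ so that every $\rho$ is within a factor $\exp(1/m)$ of a suitable radius.

First put the roots of $p_0p_s$ into $\mathcal E$. For integers $|n-n_0|\le\ell$, the value $p_s(n)$ is a nonzero integer. If $|\lambda|\ge\Gamma$, then $M(n,\lambda)$ equals $p_s(n)\lambda^s$ up to a relative error $B/\Gamma=1/(100m)$. By (2), $p_s$ varies by a relative amount at most $1/(50m)$. So every $\varrho\ge\Gamma$ is suitable. The same argument with $p_0$ handles $\varrho\le1/\Gamma$.

Cover $[1/\Gamma,\Gamma]$ by $O(m\log\Gamma)$ intervals $[\exp(i/m),\exp((i+1)/m)]$, each of length at least $1/(3m\Gamma)$. Let $g(\lambda)$ be the leading coefficient of $M(n,\lambda)$ as a polynomial in $n$. It is a nonzero integer polynomial of degree at most $s$. In each interval choose $\varrho$ at distance at least $1/(6(s+1)m\Gamma)$ from the moduli of the roots of $g$. Add to $\mathcal E$ the roots of $M(\cdot,\lambda)$ for all $\lambda$ with $\lambda^m=\varrho^m$. For these $\lambda$,

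$$|M(n_0,\lambda)|\ge|g(\lambda)|\ge(6(s+1)m\Gamma)^{-s}.$$

Since $\varrho\le3\Gamma$ and $18(s+1)m\Gamma^2\le B^9$, the first condition holds. The second follows from (2). The set $\mathcal E$ has moderate cardinality.

Now take a suitable $\varrho$ within a factor $\exp(1/m)$ of $\rho$. Then $|\varrho^{-t}u_t|\le3\max(1,\varrho^s)$. Seek

$$f_t=\sum_{\lambda^m=\varrho^m}c_\lambda\lambda^t/M(n_0,\lambda).$$

Divide the $t$'th required equation by $\varrho^t$. The resulting $m\times m$ matrix differs entrywise by at most $1/(2m)$ from the Fourier matrix $((\lambda/\varrho)^t)$, whose singular values all equal $\sqrt m$. Its least singular value is therefore at least $\sqrt m/2$.

There is thus a solution with $\|c\|_2\le6\max(1,\varrho^s)$. It satisfies $|f_t|\le6\sqrt m\,B^{9s}\varrho^t\le C_2\rho^t$. Take its real part. ∎

### 5.4 Soundness

Let $M$ be full with $\|M\|\le B_1$. Following Ore [16], we find a common left multiple $L'=A_1L=A_2M$ by counting dimensions. Allow $A_1$ and $A_2$ order $s$ and degree $h=(2s+1)s^3$. There are $(2s+2)(h+1)$ unknowns and only $(2s+1)(h+s^3+1)$ equations, so a nonzero solution exists. The ring of operators has no zero divisors, so $L'\ne0$. Fix one such $L'$ for each $M$. It meets the bounds in Lemma 12.

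**Definition 14** A center $c$ is *regular* for $M$ if every $n_0$ with $|n_0-c|\le\Lambda$ meets the distance conditions of Lemma 12 for $L'$ and of Lemma 13 for $M$.

**Lemma 15** [SOUNDNESS] Suppose the examples are typical and $c$ is regular for $M$. Then *STAGE*$(M,c)$ returns either the true terms $x_c,\ldots,x_{c+\ell_0-1}$, or a cut $a$ with $|a(L)|\le B_0$ and $|a(M)|>C_1$.

PROOF: All indices at which the routine does any work are within $\Lambda+2\ell$ of $c$, and hence lie in $[s,N)$. We show that each round begins with

$$|z_n-x_n|\le\sigma w_n\qquad(0\le n<N).\tag{3}$$

This holds initially by Lemma 2(a). If $|n-c|>\Lambda$, then $w_n\ge2^{H+3}$, because $\beta^{2\ell^2}\ge2$. At these indices $z_n=0$ satisfies (3) for every $\sigma\ge1/8$.

Assume (3). If the round returns a cut at $n$, then $|a(M)|>C_1$ by construction. Also $(Lz)_n=(L(z-x))_n$, so $|a(L)|\le B_0$.

Otherwise fix $n_0$. For $|t|\le\ell$,

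$$w_{n_0+t}=w_{n_0}\rho^t\beta^{t^2}\le2w_{n_0}\rho^t .$$

Since the test in (a) found nothing, for $-\ell\le t\le\ell-s$ we have

$$|(Mz)_{n_0+t}|\le2C_1\sigma w_{n_0}\rho^t\max(1,\rho^s).$$

Extend these values by zero to $|t|\le\ell$, and apply Lemma 13 after rescaling. Subtracting the resulting sequence from $z$ shows that the linear program for $v$ is feasible. Any feasible $v$ satisfies

$$|x_n-v_n|\le2(C_1C_2+1)\sigma w_{n_0}\rho^{n-n_0}\le\alpha_n .$$

Thus $r=(x-v)/\alpha$ is bounded by 1. The operator $L'$ annihilates $x$ through its factor $L$, and $v$ through its factor $M$. By Lemma 12, $r$ is $4^{-P}\epsilon$-reproducible on $[n_0-\ell,n_0+\ell]$.

Each $4^{-i}\alpha$ is a scale, since $w_{n_0}\rho^{n-n_0}=\beta^{c^2-n_0^2+2(n_0-c)n}$ and the power of 2 involved has exponent $O(H+P)$. Each $4^ir$ with $i<P$ is $\epsilon$-reproducible. By Lemma 11 and induction, $|\hat r^{(i)}-r|\le4^{-i}$ wherever $\hat r^{(i)}$ is defined.

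Before rounding, the new estimate of $x_{n_0}$ therefore has error at most $4^{-P}\alpha_{n_0}=\sigma w_{n_0}/4$. Rounding adds at most the same amount. This proves (3) for $\sigma/2$.

After the last round, (3) holds with $\sigma=1/8$. For $|n-c|\le\ell$ the error is at most $1/4$, so the nearest integers are the true terms. ∎

### 5.5 Completeness and Complexity

**Lemma 16** [COMPLETENESS] If the examples are typical, then with probability at least $1/2$ over its own choices, *SEARCH* returns a block of true terms within a fixed polynomial time bound.

PROOF: For a given $M$, each exceptional point excludes at most $2(\Lambda+T)+1$ centers. The number of irregular centers is thus at most $\sqrt N$ times a moderate quantity, and so at most $N/(8D)$. Each center is drawn from at least $N/4$ integers, after its operator has been chosen. With probability at least $1/2$, all centers drawn are regular. Assume this.

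By Lemma 15, if the first $i-1\le D$ stages return cuts, then $\|L\|_i\le\sqrt{D+1}\,B_0$. We check that $M_i$ then exists. A reduced basis $U_1,\ldots,U_D$ satisfies

$$\|U_h\|_i\le2^{(D-1)/2}\|U_j^*\|_i\qquad(h\le j),$$

where the $U_j^*$ are its Gram–Schmidt vectors [11]. Let $j$ be the last index used in the expansion of $L$. Then $\|U_j^*\|_i\le\|L\|_i$, so $U_1,\ldots,U_j$ have norm at most $B_1/2$. Since $L$ is full, one of them has $p_0\ne0$ and one has $p_s\ne0$. One of these two, or their sum, is full.

Suppose all $D$ stages return cuts, and choose $M_{D+1}$ in the same way. For $h>i$ we have $|a_i(M_h)|\le\|M_h\|_h\le B_1$. If $M_i$ were in the span of the later operators, we could express it through an independent subset of them. These are integer vectors of norm at most $B_1$, so Cramer's rule and Hadamard's inequality bound the coefficients by $B_1^D$. That would give $|a_i(M_i)|\le DB_1^{D+1}=C_1$, contrary to Lemma 15. Hence $M_1,\ldots,M_{D+1}$ are independent in $\mathbb Z^D$, which is impossible. Some stage therefore returns a block, and the block is correct.

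For the running time, there are at most $D$ stages, each with at most $H+3$ rounds and $O(N\ell P)$ linear programs per round. The programs have polynomial dimensions, and the scales have polynomial bit length. Each stored estimate is a rounded multiple of its scale and has bounded error, so it too has polynomial bit length. The same then holds for the cuts and the inputs to the linear programs. Linear programming and lattice reduction take polynomial time. ∎

## 6 Reliability and Confidence

The learner knows neither which guess $G$ is accurate nor which call of *SEARCH* has succeeded. It settles both questions by comparing predictions with the second half of the examples.

**Theorem 17** [CORRECTNESS] Fix a base $b$ and an alphabet $\Sigma$. There are a polynomial $p$ and a randomized algorithm with the following property. Let $x$ be a linear stream of size $s$, let $0<\delta\le1/2$, and let $N\ge p(s,1/\gamma,\log_2(1/\delta))$. The algorithm is given $s$, $\gamma$, $\delta$ and the first $2N$ examples of a $\gamma$-legible presentation of $x$, but not the confusion matrix. It runs in time polynomial in the total length of the examples. With probability at least $1-\delta$, it outputs a program that computes $x_n$ exactly, for every $n\ge2N$, in time polynomial in $n$.

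PROOF: For every guess $G$, run *SEARCH* independently $\lceil\log_2(4/\delta)\rceil$ times. Extend each returned block by Lemma 2(c) to a *candidate* list of values for $N\le n<2N$. Impose the time bound of that lemma, and discard extensions that fail. Replace by zero any value that does not fit the length of its numeral.

The number of candidates is at most some $\mathcal N$ polynomial in $N$. By Lemmas 10 and 16, the true list is among them with probability at least $1-\delta/2$. The candidates are independent of the last $N$ examples.

Put $\tau=\lceil2\gamma^{-2}\ln(2\mathcal N/\delta)\rceil$, a moderate number. Two candidates play a *match* if they differ at $\tau$ or more indices. At each index where they differ, take the lowest displayed position at which their numerals differ. A candidate scores a point if the example shows its digit there. The candidate with more points wins.

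In a match involving the true list, the score differences at these indices are independent, lie in $[-1,1]$, and have mean at least $\gamma$ in its favor. By Hoeffding's inequality, it fails to win with probability at most $\exp(-\gamma^2\tau/2)\le\delta/(2\mathcal N)$. So with overall probability at least $1-\delta$, the true list is a candidate and wins all its matches.

Select any candidate that wins all its matches. On this event it has no match with the true list, so it has fewer than $\tau$ wrong values. Take from it $2\tau+1$ disjoint blocks of length $\ell_0$. A majority of them are correct. Extend each to the indices $2N,\ldots,2N+\ell_0-1$, under the same time bound as before, and keep the majority result. Output this block together with the procedure of Lemma 2(c). ∎

A learner that predicts each term as it arrives needs no parameters at all.

**Corollary 18** For fixed $b$ and $\Sigma$, there are a constant $c>0$ and a randomized polynomial-time predictor, given neither $s$ nor $\gamma$, with the following property. On any $\gamma$-legible presentation of a linear stream of size $s$, once $n$ exceeds a polynomial in $s$ and $1/\gamma$, its prediction of $x_n$ from the earlier examples is wrong with probability at most $2^{-n^c}$. Its expected total number of wrong predictions of the true terms is polynomial in $s$ and $1/\gamma$.

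PROOF: Take $p$ increasing. At time $n$, put $N=\lfloor n/2\rfloor$, and let $a$ be the largest positive integer with $p(a,a,a)\le N$. Predict zero if there is none. Otherwise apply Theorem 17 with size $a$, legibility $1/a$ and failure probability $2^{-a}$. Its hypotheses hold once $a\ge\max(s,1/\gamma)$. For large $n$ we have $a\ge n^c$, and $\sum_n2^{-n^c}$ converges. ∎

## 7 Summary

Integer streams defined by linear recurrences, with constant or polynomial coefficients, can be extrapolated exactly in polynomial time from any legible presentation. No example need be correct. In particular, this holds when every bit of every example is flipped independently with probability 0.49. For the additive elementary streams of Laird and Saul, it gives efficient extrapolation under digit noise with no bound on the delay.

The result has limits. The exponents are large, and we make no claim of practical efficiency. The output is a prediction program, not an elementary description. Streams that multiply two arbitrary substreams are not covered.

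The proof also uses the assumption that one confusion matrix governs every digit, since this is what makes the readings almost unbiased. We do not know whether polynomial time is possible when an adversary may choose a different error rate for each digit, subject to a constant bound below one half. Nor do we know the answer when digits may be inserted or deleted.

## References

[1] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities.* Oxford University Press, 2013.

[2] X. Chen and A. De. Reconstruction under outliers for Fourier-sparse functions. In *Proc. SODA*, 2020. arXiv:1907.04274.

[3] M. Comer, E. Kaltofen, and C. Pernet. Sparse polynomial interpolation and Berlekamp/Massey algorithms that correct outlier errors in input values. In *Proc. ISSAC*, 2012.

[4] W. Henecka, A. May, and A. Meurer. Correcting errors in RSA private keys. In *Proc. CRYPTO*, 2010.

[5] A. Juditsky and A. Nemirovski. Nonparametric denoising of signals with unknown local structure, I: Oracle inequalities. *Applied and Computational Harmonic Analysis*, 27, 2009.

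[6] E. Kaltofen and C. Pernet. Sparse polynomial interpolation codes and their decoding beyond half the minimal distance. In *Proc. ISSAC*, 2014. arXiv:1403.3594.

[7] D. Kane, S. Karmalkar, and E. Price. Robust polynomial regression up to the information theoretic limit. In *Proc. FOCS*, 2017.

[8] M. Kauers and C. Koutschan. Guessing with little data. In *Proc. ISSAC*, 2022.

[9] P. Laird and R. Saul. The extrapolation of elementary sequences. Technical Report FIA-92-31, NASA Ames Research Center, 1992.

[10] P. Laird, R. Saul, and P. Dunning. A model of sequence extrapolation. In *Proc. COLT*, pages 84–93, 1993.

[11] A. K. Lenstra, H. W. Lenstra, and L. Lovász. Factoring polynomials with rational coefficients. *Mathematische Annalen*, 261:515–534, 1982.

[12] J. Massey. Shift-register synthesis and BCH decoding. *IEEE Transactions on Information Theory*, 15:122–127, 1969.

[13] W. Meier and O. Staffelbach. Fast correlation attacks on certain stream ciphers. *Journal of Cryptology*, 1:159–176, 1989.

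[14] N. Natarajan, I. Dhillon, P. Ravikumar, and A. Tewari. Learning with noisy labels. In *Proc. NIPS*, 2013.

[15] O. Ordentlich, G. Tabak, P. Hanumolu, A. Singer, and G. Wornell. A modulo-based architecture for analog-to-digital conversion. *IEEE Journal of Selected Topics in Signal Processing*, 12, 2018.

[16] O. Ore. Theory of non-commutative polynomials. *Annals of Mathematics*, 34:480–508, 1933.

[17] D. Ostrovskii. Near-optimal and tractable estimation under shift-invariance. arXiv:2411.03383, revised 2026.

[18] B. Salvy and P. Zimmermann. Gfun: a Maple package for the manipulation of generating and holonomic functions in one variable. *ACM Transactions on Mathematical Software*, 20:163–177, 1994.
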